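\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\IM}{\mathsf{IM}}
\newcommand{\EX}{\mathsf{EX}}
\newcommand{\NZ}{\mathsf{NZ}}
\newcommand{\Dp}{\Delta\pi}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title{When Does the Net-Zero Zone Survive Renewable Uncertainty? An Exact Criterion for Continuously Dispatched Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A flexible plant under net metering, such as a renewable-colocated water desalination plant (WDP), has a net-zero zone when its renewable output is known in advance: over a whole interval of outputs, its optimal billed exchange with the grid is exactly zero. We determine when the zone survives if the output is revealed during the billing period. The plant is dispatched continuously. Its price response is Lipschitz, has a nonconstant firm component, and is deterministic or H\"older continuous in time. No Markov, Gaussian, or independence assumption is placed on the weather. We prove that, almost surely, the zone has positive width if and only if the realized errors of the median forecast of average remaining power are square summable over dyadic lead times. The test involves neither the plant nor the tariff, and continuous disturbances of arbitrarily small amplitude can fail it. Nevertheless, every power process with locally square-integrable paths passes it for almost every start time of the billing period. If forecast errors have finite, time-homogeneous covariances, it is passed for every start time. In that case, a deterministic response of slope at least $\ell$ keeps the optimal shadow price within $2\sigma/\ell$, in root mean square, of the price computed from the initial forecast. Here $\sigma$ is the error in forecasting power one billing period ahead, and the constant $2$ is sharp.
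\end{abstract}

\section{Introduction}\label{sec:intro}
Industrial sites that combine renewables with flexible generation and load are often billed on their net energy over a period, at an import price above the export price. The kink in this bill gives them a reason to absorb their own renewable output. The result is a \emph{net-zero zone}, a range of outputs over which the site buys and sells no net energy. Much of the grid value attributed to such sites comes from this zone.

Alahmed, Botterud, and Amin \cite{ABA} derived the zone for a WDP with a thermal desalination plant (TDP) and a reverse osmosis desalination plant (RODP). Their four-threshold dispatch assumes that the renewable total of the billing period is known. In operation, that total is learned only as the period ends. They formulate the resulting multistage stochastic program, describe it as intractable in general, and apply the deterministic thresholds on a receding horizon. This leaves open whether the \emph{optimal} real-time dispatch has a net-zero zone at all.

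There is good reason for doubt. If the plant commits once and the forecast error has a density, the meter reads zero with probability zero. Frequent corrections help, but the plant's remaining capacity to correct shrinks together with the remaining uncertainty. This paper determines exactly which effect prevails.

\subsection{Related Work}
The net-zero zone of a net-metered prosumer was characterized in \cite{AT23}, and it underlies later work on storage \cite{ATZ} and solar investment \cite{EABA}. In these results each billing period's renewable output is observed before the decision. Uncertainty within the period is treated by model predictive control in \cite{AT22,ABA}. Simulation methods for correlated multistage programs \cite{CCG,ZJ} approximate the optimal profit, which does not decide whether the optimum lands on the kink.

The closest results concern emissions markets, where a cap plays the role of the kink and the allowance price is a martingale \cite{CFH}. Carmona, Delarue, Espinosa, and Touzi \cite{CDET} showed that uniformly elliptic Brownian noise gives a binary terminal price, whereas a degenerate model puts a point mass on the cap. Carmona and Delarue \cite{CD} established the point mass for a class of models in which the emission rate is a regular function of a diffusion and of the price. Structural and multi-period versions appear in \cite{HS,CCC}. These works give sufficient conditions for one outcome or the other in Markov diffusion models. We know of no earlier necessary and sufficient condition for general inputs. Bank, Soner, and Vo\ss{} \cite{BSV} characterize when a random target \emph{can} be reached at finite quadratic cost. Our question is whether an optimizer who is free to miss the target chooses to hit it.

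Several of our tools are classical. Martingale multipliers go back to \cite{RW}. Pairing the state with the price is the monotonicity method for forward-backward equations \cite{HP}, which is also used in \cite{CDET} along with a comparison result. Theorem~\ref{thm:generic} rests on Hardy's inequality \cite{HLP}, and it was suggested by the almost-everywhere finiteness of the Marcinkiewicz integral \cite{Stein}.

\subsection{Main Contributions}
Our main contribution is an exact, path-by-path criterion for the net-zero zone (Theorem~\ref{thm:main}). It holds for continuously dispatched plants satisfying (A1)--(A2) of \S\ref{sec:form}, and for any integrable renewable total that is revealed in the course of the billing period. Let $B$ be the length of the period. Record the error of the median forecast of average remaining power at the times when $B,B/2,B/4,\dots$ remain. Almost surely, the zone has positive width exactly when the squares of these errors have a finite sum. If the plant has firm flexibility at every price between the two tariffs, all five operating regions of \cite{ABA} then reappear at the end of the period (Corollary~\ref{cor:five}).

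Second, we show that the criterion is generically met by physical weather (Theorem~\ref{thm:generic}). For any power process with locally square-integrable paths, it holds almost surely for almost every start time of the billing period. The exceptional start times cannot be removed: a tiny continuous disturbance can make the optimal plant miss net zero with probability one, although it could reach it on every path (Proposition~\ref{prop:cases}).

Third, for deterministic plants with uniformly strict price response and time-homogeneous forecast errors, we bound the price deviation, the probability of missing net zero, and the expected loss of width. The bounds depend on the weather through one forecast error statistic, whatever its autocorrelation, and the price bound is sharp (Theorem~\ref{thm:sens}).

\subsection{Major Mathematical Symbols and Paper Organization}
The main symbols are collected in Table~\ref{tab:sym}. We set up the model in \S\ref{sec:form} and state the criterion in \S\ref{sec:opt}. Special cases and quantitative bounds follow in \S\ref{sec:special}, an example in \S\ref{sec:num}, and the conclusion in \S\ref{sec:concl}. Appendix~\ref{app:finite} treats finitely many dispatch intervals, and Appendix~\ref{app:proofs} contains all proofs.

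\begin{table}[ht]
\centering
\caption{Major variables and parameters}\label{tab:sym}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Description\\ \midrule
$B,\ \tau_k,\ t_k$ & Billing length, lead time $2^{-k}B$, and time $B-\tau_k$.\\
$g_t,\ s,\ x$ & Renewable power, its total, and firm energy offset.\\
$q_t,\ z$ & Controllable net consumption and billed net exchange.\\
$\pi^+,\pi^-,\ I,\ \Dp$ & Import and export prices, $[\pi^-,\pi^+]$, and $\pi^+-\pi^-$.\\
$Q_t(\cdot),\ \mu_t$ & Price response and shadow price.\\
$\Gamma_{\IM},\Gamma_{\EX}$ & Pathwise thresholds (superscript $0$: perfect foresight).\\
$W,\ A$ & Realized and mean-square forecast error indices.\\
$\E_t,\ \|\cdot\|_2,\ \|\cdot\|_\infty$ & Expectation given $\Fc_t$, root mean square, and maximum norm on $I$.\\
\bottomrule
\end{tabular}
\end{table}

\section{WDP Framework and Dispatch Problem}\label{sec:form}
We use the model of \cite{ABA} in continuous time over a billing period $[0,B]$. The operator's information, including any weather forecasts, is a complete right-continuous filtration $(\Fc_t)$. Nothing is revealed at the deadline itself, that is, $\Fc_B$ is generated by $\bigcup_{t<B}\Fc_t$. Processes are progressively measurable, and martingales are right-continuous. For $k\ge0$, put $\tau_k:=2^{-k}B$ and $t_k:=B-\tau_k$.

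\subsection{WDP Resources}
\subsubsection{TDP and RODP}
The RODP consumes power $q^r_t$ and the TDP produces power $q^h_t$. Let $U_t(q)$ be the largest rate of water revenue less fuel cost attainable with $q_t^r-q_t^h=q$ within the operating limits. As in \cite{ABA}, minimum output covers the water demand, and $U_t$ is continuous and strictly concave on a compact interval. We allow $U_t$ to be random, provided that $\max|U_t|$ and the ends of the interval are integrable over time and probability. The \emph{price response} of the plant is the nonincreasing function
\[
Q_t(p):=\argmax_q\,\{U_t(q)-pq\}.
\]
In the notation of \cite{ABA}, $Q_t(p)=[\phi^r(p/\pi^w)]_{[\underline q^r,\overline q^r]}-\widetilde w_t^h(p)/\eta_t^h$. The RODP is at its minimum for $p\ge\delta_{\NZ_1}$ and at its maximum for $p\le\delta_{\NZ_2}$, where $\delta_{\NZ_1}>\delta_{\NZ_2}$ are its marginal values of electricity at these limits.

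\subsubsection{Renewable Energy Sources}
The renewable total is $s=\int_0^Bg_t\,dt$. Except where $g$ is mentioned, $s$ may be any integrable $\Fc_B$-measurable random variable. To vary the level of supply while keeping the uncertainty fixed, we add a known \emph{firm offset} $x\in\R$. The supply is $s+x$, and every forecast of it shifts by $x$.

\subsection{WDP Electricity Payment}
Let $\pi^+>\pi^-$ and $I:=[\pi^-,\pi^+]$. Omitting the fixed charge, the net exchange and the payment are
\[
z:=\int_0^Bq_t\,dt-s-x,\qquad P(z):=\max_{p\in I}\,pz .
\]

\subsection{Profit-Maximizing WDP Dispatch}
The plant chooses a feasible nonanticipative dispatch to solve
\begin{equation}\label{eq:problem}
\Pi^\ast:=\max_{q}\ \E\Big[\int_0^BU_t(q_t)\,dt-P(z)\Big].
\end{equation}
We make two assumptions on the plant throughout.
\begin{itemize}
\item[(A1)] There are a constant $L$ and a deterministic, nondecreasing, nonconstant function $\rho$ on $I$ such that
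\[
\rho(p')-\rho(p)\le Q_t(p)-Q_t(p')\le L(p'-p)\qquad\text{for all $t$ and all $p\le p'$ in $I$.}
\]
\item[(A2)] Let $\overline Q_k:=\tau_k^{-1}\int_{t_k}^BQ_t\,dt$. There are $\Fc_{t_k}$-measurable continuous curves $\widehat Q_k$ with $\sum_k\|\overline Q_k-\widehat Q_k\|_\infty^2<\infty$ almost surely (a.s.).
\end{itemize}
The function $\rho$ is the firm component of the response, and (A1) makes it continuous. The RODP alone supplies such a component whenever $(\delta_{\NZ_2},\delta_{\NZ_1})$ meets $(\pi^-,\pi^+)$. The upper bound holds if $U_t$ is uniformly strongly concave. Assumption (A2) is automatic for deterministic plants such as that of \cite{ABA}. It also holds, with $\widehat Q_k=Q_{t_k}$, if $t\mapsto Q_t$ has H\"older paths in $\|\cdot\|_\infty$.

\begin{lemma}[Shadow price]\label{lem:price}
For each $x$, problem \eqref{eq:problem} has a solution $q^x$, unique up to null sets, with net exchange $z^x$. There is an $I$-valued martingale $\mu^x$ such that
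\begin{equation}\label{eq:kkt}
q^x_t=Q_t(\mu^x_t),\qquad z^x(\mu^x_B-p)\ge0\quad\text{for all }p\in I .
\end{equation}
Conversely, these conditions imply optimality.
\end{lemma}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

We call $\mu_B^x$ the \emph{closing price}. It equals $\pi^+$ if the plant imports and $\pi^-$ if it exports.

\section{Optimal WDP Dispatch}\label{sec:opt}
Under perfect foresight, the plant is net zero when $s+x$ lies between \cite{ABA}
\[
\Gamma^0_{\IM}:=\int_0^BQ_t(\pi^+)\,dt\qquad\text{and}\qquad\Gamma^0_{\EX}:=\int_0^BQ_t(\pi^-)\,dt .
\]
We first show that two thresholds persist along each weather path, and then decide when they differ.

\subsection{Optimal WDP Dispatch Policy}
\begin{proposition}[Pathwise thresholds]\label{prop:thr}
There are random variables $\Gamma^0_{\IM}\le\Gamma_{\IM}\le\Gamma_{\EX}\le\Gamma^0_{\EX}$ and a version of $(z^x)_{x\in\R}$ such that a.s., for all $x$,
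\[
\sgn(z^x)=\begin{cases}1,& s+x<\Gamma_{\IM},\\ 0,& s+x\in[\Gamma_{\IM},\Gamma_{\EX}],\\ -1,& s+x>\Gamma_{\EX}.\end{cases}
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

Let $m_k$ be a conditional median of $s$ given $\Fc_{t_k}$. Energy produced before $t_k$ is already known, so $(s-m_k)/\tau_k$ is the realized error in forecasting the average remaining power. Define
\begin{equation}\label{eq:W}
W:=\sum_{k=0}^\infty\Big(\frac{s-m_k}{\tau_k}\Big)^2 .
\end{equation}

\begin{theorem}[Net-zero criterion]\label{thm:main}
Assume (A1)--(A2). Then, almost surely,
\[
\Gamma_{\IM}<\Gamma_{\EX}\quad\Longleftrightarrow\quad W<\infty .
\]
Moreover, $\Pb(z^x=0,\ W=\infty)=0$ for every $x$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

By Fubini's theorem, $\int\Pb(z^x=0)\,dx=\E[\Gamma_{\EX}-\Gamma_{\IM}]$. Hence, if $\Pb(W<\infty)>0$, the optimal exchange has an atom at zero for a set of offsets of positive measure. Otherwise it has no such atom for any offset, and the closing price is a.s. one of the two tariff prices.

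\begin{corollary}[Five closing regions]\label{cor:five}
Suppose also that $\rho$ is strictly increasing. The closing price has a version that, a.s. on $\{W<\infty\}$, is continuous and nonincreasing in $x$ and takes every value in $I$. If $\pi^+>\delta_{\NZ_1}>\delta_{\NZ_2}>\pi^-$, then on this event there are thresholds
\[
\Gamma_{\IM}<\Gamma_{\NZ_1}<\Gamma_{\NZ_2}<\Gamma_{\EX}
\]
such that the RODP ends the period at its minimum for $s+x\le\Gamma_{\NZ_1}$, at its maximum for $s+x\ge\Gamma_{\NZ_2}$, and strictly between its limits otherwise.
\end{corollary}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

\subsection{Optimal Dispatch Properties and Economic Insights}
Lemma~\ref{lem:median} in Appendix~\ref{app:proofs} shows that if \emph{any} nonanticipative forecasts make the series \eqref{eq:W} converge on an event, then so do the medians. This has three consequences within our assumptions.
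\begin{itemize}
\item \emph{Independence of plant and tariff.} More flexibility or a wider price spread can change the width of the zone, but not the event on which it exists.
\item \emph{Independence of beliefs.} That event is unchanged if the operator optimizes under any equivalent probability measure, although the dispatch may change.
\item \emph{Only late information matters.} The event depends on forecasts arbitrarily close to the deadline, and additional information can only enlarge it.
\end{itemize}

The necessity of $W<\infty$ has a simple explanation. A plant that ends at net zero must pass each forecast revision into its shadow price, and a martingale confined to $I$ has finite quadratic variation. Sufficiency is harder. The plant does not know whether its path is a good one, and it keeps hedging against other paths on which the errors may be arbitrarily large. The proof shows that this hedging does not drive the price to the ends of $I$.

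\subsection{Generic Billing Periods}
Now let $g$ and the filtration be defined on $[0,\infty)$, and let the billing period be $[\theta,\theta+B]$. With time measured from the start of the period, put $e(t):=\|s-\E_ts\|_2^2$ and
\begin{equation}\label{eq:A}
A:=\frac{e(0)}{B^2}+2\int_0^B\frac{e(t)}{(B-t)^3}\,dt .
\end{equation}
We say that forecast errors are \emph{time-homogeneous} if $\E g_t^2$ is finite and locally integrable and, for $a,b\in[0,B]$, the covariance of $g_{t+a}-\E_tg_{t+a}$ and $g_{t+b}-\E_tg_{t+b}$ does not depend on $t$. This allows a deterministic daily profile and any autocorrelation. In this case, let $\sigma:=\|g_{t+B}-\E_tg_{t+B}\|_2$.

\begin{theorem}[Generic survival]\label{thm:generic}
\leavevmode
\begin{itemize}
\item[(i)] If the paths of $g$ are a.s. locally square integrable, then for Lebesgue-almost every $\theta$ we have $W<\infty$ a.s.
\item[(ii)] If forecast errors are time-homogeneous, then for every $\theta$ we have $A\le4\sigma^2$ and $W<\infty$ a.s.
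\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

Part (i) covers every source of finite nameplate capacity, however irregular its output. If the meter's clock is set at random, independently of the weather and with a density, then every plant satisfying (A1)--(A2) has a net-zero zone of positive width with probability one.

\section{Special Cases and Forecast Sensitivity}\label{sec:special}
\subsection{Special Weather Cases}
\begin{proposition}[Both sides of the criterion]\label{prop:cases}
\leavevmode
\begin{itemize}
\item[(i)] $W<\infty$ a.s. on the event that $g$ is H\"older continuous at $B$.
\item[(ii)] If $s$ is the terminal value of an $(\Fc_t)$-Brownian motion, then $W=\infty$ a.s.
\item[(iii)] Let $\xi_1,\xi_2,\dots$ be independent fair signs, with $\xi_k$ revealed at $t_k$ and no other information. Let $\Lambda_k$ be the tent of height one on $[t_k,t_{k+1}]$. For $\gamma>0$ and $0<\epsilon\le\bar g$, put
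\[
g_t=\bar g+\epsilon\sum_{k\ge1}k^{-\gamma}\xi_k\Lambda_k(t).
\]
Then $W<\infty$ a.s. if $\gamma>1/2$, and $W=\infty$ a.s. if $\gamma\le1/2$.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

In (iii), the power is continuous and within $\epsilon$ of a constant. If $x=0$ and $\bar g\pm\epsilon$ are feasible setpoints, the dispatch $q_t=g_t$ is net zero on every path. For $\gamma\le1/2$, the optimal dispatch is net zero with probability zero, however small $\epsilon$ is.

Part (ii) is the basic elliptic case of \cite{CDET}. The degenerate model of \cite{CD} corresponds to $s=0$, $I=[0,1]$, and $Q_t(p)=-f(X_t,p)$, where $X$ is a diffusion and $f$ is Lipschitz and strongly increasing in $p$. Theorem~\ref{thm:main} shows that a.s. a whole interval of initial conditions ends on the cap. Apart from integrability, it needs only that $X$ has H\"older paths.

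\subsection{Sensitivity to Forecast Errors}
Theorem~\ref{thm:main} does not say how wide the zone is. For a deterministic plant, let $\widehat p$ be the shadow price that the rule of \cite{ABA} assigns to the initial forecast. That is, $\widehat p\in I$ satisfies $\widehat p\,\widehat z=P(\widehat z)$, where $\widehat z:=\int_0^BQ_t(\widehat p)\,dt-\E_0s-x$.

\begin{theorem}[Forecast sensitivity]\label{thm:sens}
Let the plant be deterministic, let (A1) hold with $\rho(p)=\ell p$ for some $\ell>0$, and let $\E s^2$ and $A$ be finite. Then
\begin{align}
\|\mu^x_B-\widehat p\|_2&\le\sqrt A/\ell,\label{eq:s1}\\
\Pb(z^x\ne0)&\le A/(\ell d)^2\quad\text{if $d>0$ and $\widehat p\in[\pi^-+d,\pi^+-d]$ a.s.},\label{eq:s2}\\
\E[\Gamma_{\EX}-\Gamma_{\IM}]&\ge\Gamma^0_{\EX}-\Gamma^0_{\IM}-4(L/\ell)B\sqrt A .\label{eq:s3}
\end{align}
For time-homogeneous forecast errors, $\sqrt A$ may be replaced by $2\sigma$. The constant $2$ in the resulting bound $\|\mu_B^x-\widehat p\|_2\le2\sigma/\ell$ cannot be reduced.
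\end{theorem}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

A plant that simply follows its renewables ends the period with a setpoint error of $\sigma$ relative to its initial plan. For a linear price response, optimal netting can nearly double this error, and it cannot do more.

\section{Numerical Illustration}\label{sec:num}
Consider the off-peak base case of \cite{ABA}, with hourly billing and $I=[100,200]$ \$/MWh. The TDP is interior on all of $I$. Differentiating its stationarity condition gives the response slope
\[
\frac{0.08852^2}{90^2\,\big(0.016+0.00213\,(1+p/90)\big)^3}\ \ge\ 0.08\quad\text{MW per \$/MWh},
\]
so we may take $\ell=0.08$. Suppose that forecast errors are time-homogeneous and that $\widehat p=150$ \$/MWh. Then \eqref{eq:s2} gives $\Pb(z^x\ne0)\le\sigma^2/4$, with $\sigma$ in MW. With an hour-ahead error of $1$~MW, the continuously dispatched plant ends the hour at exactly zero with probability at least $3/4$.

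\section{Conclusion}\label{sec:concl}
Under (A1)--(A2) and continuous dispatch, the net-zero zone survives uncertainty exactly when the dyadic forecast errors are square summable. This condition holds for bounded renewable power in almost every billing period. The zone found under perfect foresight is therefore a feature of the optimal real-time dispatch as well.

Our results describe the optimum but do not compute it, and a zone of positive width may still be narrow when errors are large. Ramp limits, storage, and a binding water contract add state variables that our proof does not cover. Finding the corresponding criteria is a natural next step.

\appendices
\section{WDP Dispatch with Finitely Many Intervals}\label{app:finite}
Let the plant be deterministic and time-invariant. Suppose that it makes $T\ge2$ decisions, each held for a time $h=B/T$ and based on the information at the start of its interval. This is the multistage program of \cite[App.~A]{ABA}, with general information. Let $\Pi_T^\ast$ and $z_T$ be its optimal profit and exchange. The error of the last interval cannot be corrected, so exact balance is generally lost. Write $\sigma_T:=\sqrt{e(B-h)}/h$ for that error, expressed as average power.

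\begin{proposition}[Finite dispatch frequency]\label{prop:finite}
For every integrable $s$,
\[
0\le\Pi^\ast-\Pi^\ast_T\le\Dp\,(\Gamma^0_{\EX}-\Gamma^0_{\IM})/(4T).
\]
Under the hypotheses of \eqref{eq:s2}, there is an event $\mathcal N$ with
\[
\Pb(\mathcal N)\ge1-\frac4{d^2}\Big(\frac{A_T}{\ell^2}+\frac{\Dp\,\sigma_T}{\ell}\Big),\qquad
\E\big[|z_T|\one_{\mathcal N}\big]\le\frac{\Dp}{d}\,\frac{B\sigma_T}{T},
\]
where $A_T\le4A$, and $A_T\to A$ and $\sigma_T\to0$ as $T\to\infty$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

Thus, on $\mathcal N$, the imbalance of the entire billing period is of the order of the last interval's error.

\section{Mathematical Proofs}\label{app:proofs}
We drop the superscript $x$ when the offset is fixed.

\subsection{Proof of Lemma~\ref{lem:price}}
The function $V_t(p):=\max_q\{U_t(q)-pq\}$ is convex, with derivative $-Q_t(p)$. For an $\Fc_B$-measurable $\mu$ with values in $I$, put $\mu_t:=\E_t\mu$ and
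\begin{equation}\label{eq:J}
J(\mu):=\E\Big[\int_0^BV_t(\mu_t)\,dt+\mu(s+x)\Big].
\end{equation}
Such $\mu$ form a closed, bounded, convex subset of $L^2$. On this set $J$ is convex, and it is continuous by dominated convergence. Hence it has a minimizer $\mu$. Let $z$ be the exchange of $q_t=Q_t(\mu_t)$. The derivative of $J$ toward any admissible $\mu'$ is $\E[(\mu-\mu')z]$, which must be nonnegative. Choosing $\mu'$ with $\mu'z=P(z)$ gives $\mu z=P(z)$ a.s., which is \eqref{eq:kkt}.

For any dispatch $q'$, we have $P(z')\ge\mu z'$, so its profit is at most
\[
\E\Big[\int_0^B\big(U_t(q_t')-\mu_tq'_t\big)dt+\mu(s+x)\Big]\le J(\mu).
\]
Equality holds under \eqref{eq:kkt}. By strict concavity it requires $q'_t=Q_t(\mu_t)$ almost everywhere (a.e.). This proof does not use the assumption that nothing is revealed at $B$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:thr}}
Put $y^x_t:=\int_0^tq^x_u\,du-x$. Fix $x<x'$, and let $X:=y^x-y^{x'}$ and $\lambda:=\mu^x-\mu^{x'}$. Then $X_0=x'-x>0$. By \eqref{eq:kkt}, $X_B\lambda_B\ge0$ and $\dot X_u\lambda_u\le0$. Since $\lambda$ is a bounded martingale, every stopping time $\vartheta\le B$ satisfies
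\[
X_\vartheta\lambda_\vartheta=\E_\vartheta\Big[X_B\lambda_B+\int_\vartheta^B|\dot X_u\lambda_u|\,du\Big]\ge0 .
\]
Before the first zero of $X$, this gives $\lambda\ge0$ and hence $\dot X\le0$. At the first zero, it gives $\dot X\lambda=0$ a.e. afterwards. As $\lambda_u=0$ implies $\dot X_u=0$, the process $X$ then stays at zero. Therefore, a.s.,
\begin{equation}\label{eq:mono}
q^x\le q^{x'}\ \text{a.e.},\qquad 0\le y_t^x-y_t^{x'}\le x'-x\ \text{ for all }t .
\end{equation}
Thus $z^x=y_B^x-s$ is a.s. nonincreasing and $1$-Lipschitz on rational $x$. By \eqref{eq:mono}, its continuous extension is a version for all real $x$. Finally, $z^x+s+x\in[\Gamma^0_{\IM},\Gamma^0_{\EX}]$. So the values of $s+x$ at which $z^x=0$ form a nonempty closed subinterval of $[\Gamma^0_{\IM},\Gamma^0_{\EX}]$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}
Write $\langle X_u\rangle_k:=\tau_k^{-1}\int_{t_k}^BX_u\,du$. We need two lemmas.

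\begin{lemma}[Medians suffice]\label{lem:median}
If each $f_k$ is $\Fc_{t_k}$-measurable, then $W<\infty$ a.s. on the event $\{\sum_k(s-f_k)^2/\tau_k^2<\infty\}$.
\end{lemma}
\begin{proof}
Let $\Ec$ be the event that the sum is at most $K$. By martingale convergence, a.s. on $\Ec$ we have $\E_{t_k}\one_\Ec\ge3/4$ for all large $k$. By the definition of a median, $|s-f_k|\ge|m_k-f_k|$ with conditional probability at least $1/2$. Hence, for those $k$,
\[
(m_k-f_k)^2/\tau_k^2\le4\,\E_{t_k}\big[\one_\Ec(s-f_k)^2/\tau_k^2\big].
\]
The sum of the right-hand sides has mean at most $4K$. So $W<\infty$ a.s. on $\Ec$, and we let $K\to\infty$.
\end{proof}

\begin{lemma}[Averaged increments]\label{lem:avg}
A square-integrable martingale $X$ on $[t_n,B]$ satisfies
\[
\sum_{k\ge n}\E\langle(X_u-X_{t_k})^2\rangle_k\le2\,\E(X_B-X_{t_n})^2 .
\]
\end{lemma}
\begin{proof}
Let $c_j:=\E(X_{t_{j+1}}-X_{t_j})^2$. For $t_k\le u<B$, we have $\E(X_u-X_{t_k})^2\le\sum_{j\ge k}c_j\one\{u>t_j\}$. The $k$th term is therefore at most $\sum_{j\ge k}2^{k-j}c_j$. Sum over $k$.
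\end{proof}

For a given offset, put $p_k:=\mu_{t_k}$ and
\[
Y_k(p):=\overline Q_k(p)-s/\tau_k,\qquad R_k(p):=\langle Q_u(p)-Q_u(\mu_u)\rangle_k .
\]
Then $|R_k|\le L\Dp$, and the definition of $z$ gives
\begin{equation}\label{eq:bal}
R_k(p)+z/\tau_k=y_{t_k}/\tau_k+Y_k(p),\qquad p\in I .
\end{equation}

\subsubsection*{Necessity}
Fix $x$, and consider the forecasts $f_k:=y_{t_k}+\tau_k\widehat Q_k(p_k)$. On $\{z=0\}$, \eqref{eq:bal} gives
\[
(s-f_k)/\tau_k=(\overline Q_k-\widehat Q_k)(p_k)-R_k(p_k).
\]
The first term is square summable by (A2). So is the second, because (A1) and Lemma~\ref{lem:avg} give $\E\sum_kR_k(p_k)^2\le2L^2\Dp^2$. By Lemma~\ref{lem:median}, $\Pb(z^x=0,W=\infty)=0$. If $\Gamma_{\IM}<\Gamma_{\EX}$, then $z^x=0$ for some rational $x$. Hence $W<\infty$ a.s. on that event.

\subsubsection*{Sufficiency}
Let $\widehat Y_k:=\widehat Q_k-m_k/\tau_k$ and $a_k:=\|Y_k-\widehat Y_k\|_\infty$. These do not depend on the offset, and $\sum_ka_k^2<\infty$ a.s. on $\{W<\infty\}$. Fix an integer $K$ such that $\Ec:=\{\sum_ka_k^2\le K\}$ has positive probability. Fix a target price $p^\circ\in I$, and define the nonnegative convex function
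\[
\psi(p):=\int_{p^\circ}^p\big(\rho(v)-\rho(p^\circ)\big)\,dv .
\]
We will prove that
\begin{equation}\label{eq:goal}
\inf_{x\in\mathbb Q}\psi(\mu_B^x)=0\quad\text{a.s. on }\Ec .
\end{equation}
For $n\ge1$, set
\[
\Gc:=\{\E_{t_n}\one_\Ec\ge1/2\},\qquad\delta_n:=\Pb(\Gc\,\triangle\,\Ec),\qquad\kappa_n:=\E\Big[\one_\Ec\sum_{k\ge n}a_k^2\Big].
\]
Then $\delta_n\to0$ by martingale convergence, and $\kappa_n\to0$ by dominated convergence.

\emph{Step 1: choice of the offset.}
By \eqref{eq:mono}, $x\mapsto y^x_{t_n}$ is a.s. Lipschitz on $\mathbb Q$. Since $y_{t_n}^x+x$ is bounded in $x$, its values are dense in $\R$. Let $\xi$ be the first rational, in a fixed enumeration, with
\[
|y^\xi_{t_n}/\tau_n+\widehat Y_n(p^\circ)|\le1/n .
\]
Then $\xi$ is $\Fc_{t_n}$-measurable and countably valued. From now on, $\mu,y,z$ denote $\mu^\xi,y^\xi,z^\xi$. On $[t_n,B]$, $\mu$ is a martingale and \eqref{eq:kkt} holds.

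Multiply \eqref{eq:bal}, at $k=n$ and $p=p^\circ$, by $\mu_B-p^\circ$. By \eqref{eq:kkt}, $R_n(p^\circ)(\mu_B-p^\circ)\le\Dp\,(a_n+1/n)$. Use this on $\Gc\cap\Ec$, and use the bound $L\Dp^2$ on $\Gc\setminus\Ec$. On the other hand, conditioning on $\Fc_u$ and applying (A1) and Jensen's inequality gives
\[
\E\big[\one_\Gc R_n(p^\circ)(\mu_B-p^\circ)\big]
\ge\E\big[\one_\Gc\langle(\rho(\mu_u)-\rho(p^\circ))(\mu_u-p^\circ)\rangle_n\big]
\ge\E\big[\one_\Gc\langle\psi(\mu_u)\rangle_n\big]\ge\E[\one_\Gc\psi(p_n)] .
\]
Therefore
\begin{equation}\label{eq:start}
\E[\one_\Gc\psi(p_n)]\le\Dp\,(\sqrt{\kappa_n}+1/n)+L\Dp^2\delta_n .
\end{equation}

\emph{Step 2: a test variable supported on $\Ec$.}
Let $\E'$ be expectation under $\Pb':=\Pb(\cdot\mid\Ec)$. For $k\ge n$, define the $I$-valued variable
$\bar\mu_k:=\E_{t_k}[\one_\Ec\mu_B]/\E_{t_k}\one_\Ec$, with $\bar\mu_k:=\pi^-$ where the denominator vanishes. Put
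\[
\zeta_k:=\one_\Ec(\mu_B-\bar\mu_k),\qquad
\varepsilon_k:=(Y_k-\widehat Y_k)(p_k)-\E'_{t_k}\big[(Y_k-\widehat Y_k)(p_k)\big].
\]
The variable $\varepsilon_k$ is bounded on $\Ec$. We have $\E_{t_k}\zeta_k=0$, and $z\zeta_k\ge0$ by \eqref{eq:kkt}. At $p=p_k$, the right side of \eqref{eq:bal} is $\varepsilon_k$ plus a finite $\Fc_{t_k}$-measurable term. Hence $\E_{t_k}[R_k(p_k)\zeta_k]\le\E_{t_k}[\varepsilon_k\zeta_k]$. Since $\E'_{t_k}\varepsilon_k=0$, this yields
\begin{equation}\label{eq:test}
\E[\one_\Gc R_k(p_k)\zeta_k]\le\Pb(\Ec)\,\E'\big[\one_\Gc(\mu_B-\pi^-)\,\varepsilon_k\big].
\end{equation}

\emph{Step 3: the errors are almost orthogonal.}
For $j\ge k$, the difference $\tau_kY_k(p_k)-\tau_jY_j(p_k)=\int_{t_k}^{t_j}Q_u(p_k)\,du$ is $\Fc_{t_j}$-measurable. Hence so is $\varepsilon_k-2^{k-j}(Y_j-\widehat Y_j)(p_k)$. The operators $D_j:=\E'_{t_{j+1}}-\E'_{t_j}$ are mutually orthogonal projections of $L^2(\Pb')$, and $D_j$ annihilates $\Fc_{t_j}$-measurable variables. It follows that
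\[
\E'(D_j\varepsilon_k)^2\le4^{k-j}\,\E'a_j^2,\qquad\varepsilon_k=\sum_{j\ge k}D_j\varepsilon_k .
\]
Using orthogonality in $j$ and the triangle inequality in $k$, we get $\E'(\sum_{k=n}^N\varepsilon_k)^2\le4\sum_{j\ge n}\E'a_j^2$ for every $N$. Sum \eqref{eq:test} and apply the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:upper}
\sum_{k=n}^N\E[\one_\Gc R_k(p_k)\zeta_k]\le2\Dp\sqrt{\kappa_n}.
\end{equation}

\emph{Step 4: the influence of paths outside $\Ec$.}
Define the martingales $\beta_u:=\E_u[(\mu_B-\pi^-)\one_{\Ec^c}]$ and $\gamma_u:=\E_u\one_{\Ec^c}$. For $u\ge t_k$, we have $\E_u\zeta_k=\mu_u-\bar\mu_k-\beta_u+(\bar\mu_k-\pi^-)\gamma_u$, which vanishes at $u=t_k$. Thus
\[
|\E_u\zeta_k-(\mu_u-p_k)|\le r_{k,u}:=|\beta_u-\beta_{t_k}|+\Dp\,|\gamma_u-\gamma_{t_k}| .
\]
Conditioning on $\Fc_u$ inside the average and using (A1), we obtain
\begin{equation}\label{eq:lower}
\E[\one_\Gc R_k(p_k)\zeta_k]\ge\E\big[\one_\Gc\langle(\rho(\mu_u)-\rho(p_k))(\mu_u-p_k)\rangle_k\big]-L\,\E\big[\one_\Gc\langle|\mu_u-p_k|\,r_{k,u}\rangle_k\big].
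\end{equation}
We have $\E[\one_\Gc\gamma_B^2]\le\delta_n$ and $\E[\one_\Gc\beta_B^2]\le\Dp^2\delta_n$. Apply Lemma~\ref{lem:avg} to $\one_\Gc\mu$, $\one_\Gc\beta$, and $\one_\Gc\gamma$. By the Cauchy--Schwarz inequality, the subtracted terms in \eqref{eq:lower} sum to at most $4L\Dp^2\sqrt{\delta_n}$.

For the first term, convexity gives $\psi(\mu_u)-\psi(p_k)\le\psi'(\mu_u)(\mu_u-p_k)$. Also $\E_{t_k}[\psi'(p_k)(\mu_u-p_k)]=0$. So the first term is at least $\E[\one_\Gc\langle\psi(\mu_u)-\psi(p_k)\rangle_k]$. The process $\psi(\mu)$ is a submartingale, and $u\ge t_{k+1}$ on half of $[t_k,B]$. The first term is therefore at least $\frac12\E[\one_\Gc(\psi(p_{k+1})-\psi(p_k))]$.

\emph{Step 5: conclusion.}
Sum \eqref{eq:lower} over $n\le k\le N$, use \eqref{eq:start} and \eqref{eq:upper}, and let $N\to\infty$. Since $p_N\to\mu_B$ a.s.,
\[
\E\big[\one_\Gc\psi(\mu^\xi_B)\big]\le\Dp\,\big(5\sqrt{\kappa_n}+1/n\big)+9L\Dp^2\sqrt{\delta_n}.
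\]
The infimum in \eqref{eq:goal} is bounded, does not depend on $n$, and is at most $\psi(\mu_B^\xi)$. Letting $n\to\infty$ proves \eqref{eq:goal}.

Every zero $p$ of $\psi$ satisfies $\rho(p)=\rho(p^\circ)$. Let $K\to\infty$, and let $p^\circ$ range over a countable dense subset of $I$. By compactness of $I$, a.s. on $\{W<\infty\}$,
\begin{equation}\label{eq:dense}
\{\rho(\mu_B^x):x\in\mathbb Q\}\ \text{ is dense in }\ [\rho(\pi^-),\rho(\pi^+)] .
\end{equation}
This interval is nondegenerate, so infinitely many rational $x$ have $\pi^-<\mu_B^x<\pi^+$. Each has $z^x=0$ by \eqref{eq:kkt}. Hence $\Gamma_{\IM}<\Gamma_{\EX}$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:five}}
Each $Q_t$ is now strictly decreasing. For $x<x'$, \eqref{eq:mono} gives $\mu^x_t\ge\mu^{x'}_t$ for a.e. $t$. Letting $t\uparrow B$ gives $\mu_B^x\ge\mu_B^{x'}$ a.s. By \eqref{eq:dense}, on $\{W<\infty\}$ this monotone function of rational $x$ has dense range in $I$. It therefore extends continuously to $\R$, and monotonicity identifies the extension with $\mu_B^x$ a.s. on that event for each real $x$.

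By \eqref{eq:kkt} and continuity, the extension equals $\pi^+$ at $s+x=\Gamma_{\IM}$ and $\pi^-$ at $s+x=\Gamma_{\EX}$. Take $\Gamma_{\NZ_1}:=s+\max\{x:\mu_B^x\ge\delta_{\NZ_1}\}$ and $\Gamma_{\NZ_2}:=s+\min\{x:\mu^x_B\le\delta_{\NZ_2}\}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:generic}}
Since $e$ is nonincreasing,
\[
2\int_{t_k}^{t_{k+1}}\frac{e(t)}{(B-t)^3}\,dt\ge\frac34\,\frac{e(t_{k+1})}{\tau_{k+1}^2}.
\]
Hence $\E\sum_k(s-\E_{t_k}s)^2/\tau_k^2\le4A/3$. By Lemma~\ref{lem:median}, $A<\infty$ implies $W<\infty$ a.s. Let $\alpha$ be the measure on $(0,B]$ with $\alpha((t,B])=e(t)$. By Tonelli's theorem,
\begin{equation}\label{eq:Aalpha}
A=\int_{(0,B]}\frac{\alpha(dt)}{(B-t)^2}.
\end{equation}

We now use absolute time and write $A(\theta)$ and $s^\theta$ for the period starting at $\theta$. We claim that if $\E\int_0^{\Theta+2B}g_u^2\,du<\infty$, then
\begin{equation}\label{eq:hardy}
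\int_0^\Theta A(\theta)\,d\theta\le4\int_0^{\Theta+2B}\|g_u-\E_{(u-B)^+}g_u\|_2^2\,du .
\end{equation}
Let $h=B/N$ and $d_v:=\E_{v+h}-\E_v$. Rounding $B-t$ up to a multiple of $h$ in \eqref{eq:Aalpha} and applying Fatou's lemma gives $A(\theta)\le\liminf_NS_N(\theta)$, where
\[
S_N(\theta):=\sum_{j=1}^N\frac{\|d_{\theta+B-jh}\,s^\theta\|_2^2}{(jh)^2}.
\]
Define $b_i(v)\ge0$ by $b_i(v)^2:=h^{-1}\int_{v+(i-1)h}^{v+ih}\|d_vg_u\|_2^2\,du$. Since $d_vg_u=0$ for $u\le v$, at $v=\theta+B-jh$ we have $\|d_vs^\theta\|_2\le h\sum_{i\le j}b_i(v)$. Change the variable from $\theta$ to $v$ in each term. Hardy's inequality $\sum_j(j^{-1}\sum_{i\le j}b_i)^2\le4\sum_ib_i^2$ \cite[Thm.~326]{HLP} then gives
\[
\int_0^\Theta S_N(\theta)\,d\theta\le\frac4h\int_0^{\Theta+B}\!\!\int_v^{v+B}\|d_vg_u\|_2^2\,du\,dv
\le\frac4h\int_0^{\Theta+2B}\!\!\int_{(u-B)^+}^u\|d_vg_u\|_2^2\,dv\,du .
\]
For fixed $u$, the function $f(v):=\|g_u-\E_vg_u\|_2^2$ is nonnegative and nonincreasing, and $\|d_vg_u\|_2^2=f(v)-f(v+h)$. The last inner integral is thus at most $hf((u-B)^+)$. Fatou's lemma proves \eqref{eq:hardy}.

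For (ii), $A(\theta)$ does not depend on $\theta$, and the integrand on the right of \eqref{eq:hardy} equals $\sigma^2$ for $u\ge B$. Divide by $\Theta$ and let $\Theta\to\infty$.

For (i), fix $\Theta$. Apply \eqref{eq:hardy} under the equivalent measure whose density is proportional to $(1+\int_0^{\Theta+2B}g_u^2\,du)^{-1}$. For a.e. $\theta\le\Theta$, the conditional means under that measure are forecasts whose normalized errors are a.s. square summable. Lemma~\ref{lem:median}, applied under $\Pb$, gives $W<\infty$ a.s. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:cases}}
For (i), the persistence forecasts $f_k:=\int_0^{t_k}g_u\,du+\tau_kg_{t_k}$ have geometrically decreasing errors $(s-f_k)/\tau_k$ on the stated event. Apply Lemma~\ref{lem:median}.

For the other parts, symmetry allows us to take $m_k=\E_{t_k}s$. Note that $W<\infty$ implies $\sum_k(m_{k+1}-m_k)^2/\tau_k^2<\infty$. In (ii), the variables $(m_{k+1}-m_k)/\tau_k$ are independent Gaussians with variances tending to infinity, so this series diverges a.s. In (iii), their absolute values are $\epsilon(k+1)^{-\gamma}/8$, so it diverges for $\gamma\le1/2$. For $\gamma>1/2$, the bound $|s-m_k|\le\epsilon(k+1)^{-\gamma}\tau_k$ gives $W<\infty$. \hfill$\square$

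\subsection{Proof of Theorem~\ref{thm:sens}}
\subsubsection*{Price bound}
Let $M_t:=\E_ts$, $v(t):=\E(\mu_t-\widehat p)^2$, and $c(t):=-\E[(s-M_t)(\mu_B-\mu_t)]$. The function $v$ is nondecreasing. Since the plant is deterministic, $y_t+\int_t^BQ_u(\mu_t)\,du$ is $\Fc_t$-measurable. By \eqref{eq:kkt},
\[
0\le\E[z(\mu_B-\mu_t)]=c(t)-\E\int_t^B\big(Q_u(\mu_t)-Q_u(\mu_u)\big)(\mu_u-\mu_t)\,du .
\]
The same computation applies to $\E[(z-\widehat z)(\mu_B-\widehat p)]\ge0$. With (A1), we obtain
\[
\ell\int_t^B\big(v(u)-v(t)\big)du\le c(t),\qquad\ell\int_0^Bv(u)\,du\le c(0).
\]
Put $F(t):=(B-t)^{-1}\int_t^Bv(u)\,du\ge v(t)$. The two inequalities say that $\ell F'(t)\le c(t)/(B-t)^2$ a.e. and $\ell F(0)\le c(0)/B$. Let $\chi$ be the signed measure with $\chi((t,B])=c(t)$. For $b<B$,
\[
\ell v(b)\le\frac{c(0)}B+\int_0^b\frac{c(t)}{(B-t)^2}\,dt=\int_{(0,b]}\frac{\chi(du)}{B-u}+\frac{c(b)}{B-b}.
\]
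On every interval, $\chi((t,u])=-\E[(M_u-M_t)(\mu_u-\mu_t)]$, so $\chi((t,u])^2\le\alpha((t,u])\,(v(u)-v(t))$. Applying the Cauchy--Schwarz inequality to Riemann sums, the integral against $\chi$ is at most
\[
\sqrt{A_{(b)}v(b)}\le\frac{\ell v(b)}2+\frac{A_{(b)}}{2\ell},\qquad A_{(b)}:=\int_{(0,b]}\frac{\alpha(du)}{(B-u)^2}.
\]
Also $c(b)\le\sqrt{e(b)}\,\Dp/2$. Hence
\begin{equation}\label{eq:vb}
v(b)\le\frac{A_{(b)}}{\ell^2}+\frac{\Dp}{\ell}\,\frac{\sqrt{e(b)}}{B-b}.
\end{equation}
This inequality does not use the assumption that nothing is revealed at $B$. By \eqref{eq:Aalpha}, $e(b)/(B-b)^2\le A-A_{(b)}\to0$ as $b\uparrow B$, which proves \eqref{eq:s1}.

\subsubsection*{Probability and width}
If $z\ne0$, then $\mu_B\in\{\pi^-,\pi^+\}$. So Chebyshev's inequality gives \eqref{eq:s2}.

The argument above also applies after conditioning on any event in $\Fc_0$. Thus $\E_0(\mu_B-\widehat p)^2\le A^0/\ell^2$, where $A^0$ is \eqref{eq:A} with $e(t)$ replaced by $\E_0(s-M_t)^2$, and $\E A^0=A$. Suppose $\E_0s+x$ lies in $[\Gamma^0_{\IM},\Gamma^0_{\EX}]$ at distance $r$ from the nearer end. Then $\widehat p$ is at distance at least $r/(LB)$ from both ends of $I$. Hence
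\[
\Pb(z^x\ne0\mid\Fc_0)\le\min\{1,r_0^2/r^2\},\qquad r_0:=LB\sqrt{A^0}/\ell .
\]
The integral of this bound over such $x$ is at most $4r_0$. Fubini's theorem and $\E\sqrt{A^0}\le\sqrt A$ give \eqref{eq:s3}. The time-homogeneous versions follow from Theorem~\ref{thm:generic}(ii).

\subsubsection*{Sharpness}
Take $B=1$ and the filtration of a unit-rate Poisson process $N$. For $0<H<1/2$, let
\[
g_t=\epsilon\int_{(0,t)}(t-u)^{H-1/2}\,dN_u .
\]
The forecast errors are time-homogeneous, with $\sigma^2=\epsilon^2/(2H)$. The martingale
\[
Z_t:=\frac1{H+1/2}\int_0^t(1-u)^{H-1/2}(dN_u-du)
\]
satisfies $s-\E s=\epsilon\int_0^1Z_t\,dt$ and $\epsilon\|Z_1\|_2=\sigma/(H+1/2)$. Let $\widehat p$ be the midpoint of $I$, let $Q(p)=q_0-\ell(p-\widehat p)$ on $I$, and take $x=q_0-\E s$. Writing $\mu=\widehat p+\epsilon\lambda/\ell$ in \eqref{eq:J} gives
\[
J(\mu)=\text{const}+\frac{\epsilon^2}{2\ell}\,\E\int_0^1(\lambda_t+Z_t)^2dt,\qquad|\lambda|\le\frac{\ell\Dp}{2\epsilon}.
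\]
Truncations of $-Z_1$ are admissible, so the minimizers converge to $-Z$ in $L^2(dt\times\Pb)$ as $\epsilon\to0$. Since $\E\lambda_t^2$ and $\E Z_t^2$ are nondecreasing, averaging over $[b,1]$ gives $\liminf\E\lambda_1^2\ge\E Z_b^2$ for each $b<1$. Hence
\[
\liminf_{\epsilon\to0}\frac{\ell\,\|\mu_1-\widehat p\|_2}{\sigma}\ge\frac1{H+1/2},
\]
and the right side tends to $2$ as $H\downarrow0$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:finite}}
Apply Lemma~\ref{lem:price} to the filtration equal to $\Fc_{h\lfloor t/h\rfloor}$ for $t<B$ and to $\Fc_B$ at $B$. Its optimal dispatch is constant on each interval, so it solves the $T$-decision problem. Let $\mu$ be its closing price, and put $\varphi(t):=\E V(\E[\mu\mid\Fc_t])$, which is nondecreasing. Clearly $\Pi^\ast\ge\Pi_T^\ast$. Weak duality for \eqref{eq:problem} gives
\[
\Pi^\ast-\Pi_T^\ast\le\int_0^B\big(\varphi(t)-\varphi(h\lfloor t/h\rfloor)\big)dt\le h\big(\varphi(B)-\varphi(0)\big).
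\]
The last difference is at most the largest gap between $V$ and its chord over $I$. That gap is at most $\Dp\,(Q(\pi^-)-Q(\pi^+))/4$, which proves the first claim.

Next apply \eqref{eq:vb} in the coarser filtration at $b=B-h$. There $A_{(b)}$ becomes
\[
A_T:=\sum_{j=1}^{T-1}\frac{\alpha(((j-1)h,jh])}{(B-jh)^2},
\]
with $\alpha$ taken in the original filtration. On the $j$th interval, $B-u\le2(B-jh)$. So $A_T\le4A$, and $A_T\to A$ by dominated convergence. The limit $\sigma_T\to0$ was shown after \eqref{eq:vb}.

Let $\mathcal N:=\{|\mu_b-\widehat p|\le d/2\}$. Chebyshev's inequality and \eqref{eq:vb} give the bound on $\Pb(\mathcal N)$. On $\mathcal N$, \eqref{eq:kkt} implies $z_T(\mu_B-\mu_b)\ge d\,|z_T|/2$. Since $z_T+s$ is known at time $b$,
\[
\tfrac d2\,\E\big[|z_T|\one_{\mathcal N}\big]\le-\E\big[\one_{\mathcal N}(s-M_b)(\mu_B-\mu_b)\big]\le\tfrac12\,\Dp\,h\,\sigma_T ,
\]
which is the remaining claim. \hfill$\square$

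\end{document}
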